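\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A short proof of the martingale bounds for contractive infinite memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deviation and moment inequalities of Doukhan and Fan for contractive infinite memory processes rest on one proposition, which bounds the Lipschitz constants and the increments of a Doob martingale. We prove it, with the same constants, by one weighted summation of the contraction hypothesis. The constants come out in explicit form and are seen to be optimal. For a deterministic initial past we obtain exactly their statement. For a random initial past their statement is false as written: we give a counterexample, and the same summation proves a corrected version.
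\end{abstract}

\section{Introduction}

A concentration inequality for a function of a time series is usually obtained in two steps. One bounds the increments of the Doob martingale of the function, and then one applies a martingale inequality. Only the first step involves the dynamics. For contractive Markov chains it was carried out in \cite{DF15,DDF19}. Doukhan and Fan \cite[Proposition 3.1]{DF24} extended it to the infinite memory models of \cite{DW08}. That proposition is the main result of \cite{DF24}, since all the inequalities of that paper are deduced from it. It is proved there by backward induction: the variables are integrated out one at a time, a triangular array of Lipschitz constants is updated at each step, and the array is then unrolled to find its diagonal.

In this note we replace the induction by a cancellation. Run two trajectories with the same noise. By hypothesis, their mean distances satisfy $u_t\le\sum_{s<t}a_{t-s}u_s$. Multiply this inequality by $b_{n-t}$, where $b_m=1+\sum_{i=1}^m a_ib_{m-i}$, and sum over $t$. Each unknown $u_t$ then has the coefficient $b_{n-t}$ on the left and $b_{n-t}-1$ on the right. What remains is the required bound on $\sum_t u_t$.

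The ingredients have a history. Driving two trajectories with the same noise is classical, see \cite{DiF99}, and the use of couplings to bound martingale increments is reviewed in \cite{KR17}. The closest argument is that of Djellout, Guillin and Wu \cite[Theorem 2.5 and Remark 2.9]{DGW04}, from whom we take the idea of summing. They prove transportation inequalities by summing a similar recursion along Marton's coupling, with equal or subinvariant weights. For a finite alphabet, Li \cite{L26} constructs a coupling and solves such a recursion with the Neumann series of a matrix $(I-H)^{-1}$; our weights form the vector $(I-H)^{-1}\one$ for $H_{st}=a_{t-s}\one_{\{s<t\}}$. Gaussian bounds for infinite memory chains are also given in \cite{CGT23} for countable alphabets, and in \cite{AD26} for stationary chains on bounded spaces. Our observation is that the weights $b_{n-t}$ make the summation lossless, so that it gives all the constants of \cite{DF24} at once, on any Polish space. There is no optimal coupling to construct, no matrix to invert, and no need for a bound on any individual $u_t$.

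One point in \cite{DF24} has to be corrected. The inequalities there are stated for a deterministic initial past $(X_s)_{s\le0}$, and in that case we recover the whole proposition. But its first three points are also asserted for a random past, with the filtration $\sigma(X_1,\dots,X_k)$, and in that generality they are false (Remark \ref{remfalse}). We prove them for an arbitrary past after including the past in the filtration.

Section \ref{secmodel} describes the model and Section \ref{seclip} states the proposition. Sections \ref{secdev} and \ref{secmom} show how deviation and moment inequalities follow. The proofs for Sections \ref{seclip} and \ref{secdev} are in the Appendix.

\section{Contractive recursions with infinite memory}\label{secmodel}

\subsection{The model}

Let $(\mathcal X,d)$ and $(\mathcal Y,\delta)$ be Polish metric spaces. A \emph{history up to time $k$} is a sequence $x=(x_s)_{s\le k}$ in $\mathcal X$, and we write $\bX_k=(X_s)_{s\le k}$. The initial past $\bX_0$ and the $\mathcal Y$-valued innovations $\varepsilon_1,\varepsilon_2,\dots$ are mutually independent, with arbitrary laws. The process is given by
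\begin{equation}\label{model}
X_t=F_t(\bX_{t-1};\varepsilon_t),\qquad t\ge1 .
\end{equation}
The maps $F_t$ are measurable and satisfy, for all histories $x,x'$ up to time $t-1$,
\begin{equation}\label{contract}
\E\, d\big(F_t(x;\varepsilon_t),F_t(x';\varepsilon_t)\big)\le\sum_{s<t}a_{t-s}\,d(x_s,x'_s),
\end{equation}
where $a_i\ge0$ and $a:=\sum_{i\ge1}a_i<1$. Some statements also require that, for all $t,x,y,y'$,
\begin{equation}\label{noise}
d\big(F_t(x;y),F_t(x;y')\big)\le\delta(y,y').
\end{equation}

\subsection{Examples}\label{secex}

We refer to \cite{DW08,DF24} for models of practical interest, and record only two which are used below. In both, $\mathcal X=\mathcal Y=\R$ and conditions \eqref{contract} and \eqref{noise} hold.
\begin{enumerate}
\item \emph{Linear autoregression.} Take a zero past and $X_t=\sum_{s=1}^{t-1}a_{t-s}X_s+\varepsilon_t$, where the $\varepsilon_t$ are uniform on $\{-1,1\}$.
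\item \emph{Pure delay.} Take $X_t=X_{t-2}/2+\varepsilon_t$ with $\varepsilon_t=0$, so that $a_2=1/2$ and $a_i=0$ for $i\ne2$. Let $\eta$ be uniform on $\{-1,1\}$ and let $\theta\in[0,1)$. Put $X_0=2\eta$, $X_{-1}=2\theta\eta$ and $X_s=0$ for $s\le-2$. Then $X_1=\theta\eta$ and $X_2=\eta$.
\end{enumerate}

\section{Separately Lipschitz functions}\label{seclip}

Fix $n\ge1$ and a function $f:\mathcal X^n\to\R$ such that $f(X_1,\dots,X_n)$ is integrable and
\begin{equation}\label{lip}
|f(x_1,\dots,x_n)-f(x'_1,\dots,x'_n)|\le\sum_{t=1}^n d(x_t,x'_t).
\end{equation}
Let $x$ be a history up to time $k$, where $0\le k\le n$. Denote by $X^x$ the trajectory which equals $x$ up to time $k$ and then follows \eqref{model} with the innovations $\varepsilon_{k+1},\varepsilon_{k+2},\dots$ Set
\[
g_k(x)=\E f(X^x_1,\dots,X^x_n).
\]
We say that $g_k(x)$ is \emph{defined} when this integral converges absolutely. The history $\bX_k$ is independent of $(\varepsilon_t)_{t>k}$, and substituting it for $x$ gives back the process $X$. Hence, by Fubini's theorem, $g_k(\bX_k)$ is almost surely defined and
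\[
g_k(\bX_k)=\E[f(X_1,\dots,X_n)\mid\F_k],\qquad \F_k:=\sigma(\bX_k).
\]
This gives the martingale decomposition
\[
S_n:=f(X_1,\dots,X_n)-\E f(X_1,\dots,X_n)=d_0+d_1+\dots+d_n,
\]
where $d_0=g_0(\bX_0)-\E g_0(\bX_0)$ and $d_k=g_k(\bX_k)-g_{k-1}(\bX_{k-1})$ for $k\ge1$.

The constants in our bounds are $b_0=1$ and
\begin{equation}\label{const}
b_m=1+\sum_{i=1}^m a_i\,b_{m-i},\qquad
c_{k,s}=\one_{\{s\ge1\}}+\sum_{t=k+1}^n a_{t-s}\,b_{n-t}\quad(s\le k).
\end{equation}
In particular $c_{k,k}=b_{n-k}$ for $1\le k\le n$. With $P_Z$ denoting the law of $Z$, the dominating functions are
\begin{gather*}
H_k(x,y)=\int d\big(F_k(x;y),F_k(x;y')\big)\,P_{\varepsilon_k}(dy'),\\
G_{\varepsilon_k}(y)=\int\delta(y,y')\,P_{\varepsilon_k}(dy'),\qquad
G_{X_s}(z)=\int d(z,z')\,P_{X_s}(dz').
\end{gather*}

\begin{prop}\label{main}
Assume \eqref{model}, \eqref{contract} and \eqref{lip}.
\begin{enumerate}
\item Let $x,x'$ be histories up to time $k\in[0,n]$. If $g_k(x)$ is defined and the sum below is finite, then $g_k(x')$ is defined and
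\begin{equation}\label{glip}
|g_k(x)-g_k(x')|\le\sum_{s\le k}c_{k,s}\,d(x_s,x'_s).
\end{equation}
\item Almost surely, $|d_0|\le\sum_{s\le0}c_{0,s}\,G_{X_s}(X_s)$ and
\[
|d_k|\le b_{n-k}\,H_k(\bX_{k-1},\varepsilon_k),\qquad 1\le k\le n.
\]
\item Under \eqref{noise}, we have $H_k(x,y)\le G_{\varepsilon_k}(y)$, and so, almost surely,
\[
|d_k|\le b_{n-k}\,G_{\varepsilon_k}(\varepsilon_k),\qquad 1\le k\le n.
\]
\item If $\bX_0$ is deterministic, then $d_0=0$, $H_1(\bX_0,\varepsilon_1)=G_{X_1}(X_1)$, and $g_k(\bX_0,x_1,\dots,x_k)$ is defined for all $(x_1,\dots,x_k)\in\mathcal X^k$.
\end{enumerate}
\end{prop}

\begin{rem}\label{remconst}
We compare this statement with \cite[Proposition 3.1]{DF24}.
\begin{enumerate}
\item \emph{The constants are the same.} Those of \cite{DF24} are defined by $a_0(i)=1$ and $a_{j+1}(i)=a_j(i)+a_j(j)a_{i-j}$ for $i>j$. Summing over $j<m$ gives
\[
a_m(i)=1+\sum_{j=0}^{m-1}a_j(j)\,a_{i-j},\qquad i\ge m .
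\]
For $i=m$ this is the recursion for $b_m$, so $a_m(m)=b_m$. Putting $j=n-t$, we then read $a_{n-k}(n-s)=c_{k,s}$ for $1\le s\le k$. This only translates the notation; our proof does not use the array.

\item \emph{For a deterministic past, the statements coincide.} In that case $\F_k=\sigma(X_1,\dots,X_k)$ and the terms $s\le0$ of \eqref{glip} vanish, so \eqref{glip} is point 1 of \cite{DF24}. For $k\ge2$, the function $H_{k,\varepsilon_k}$ of \cite{DF24} is $H_k$ averaged over the law of the past, which is now a Dirac mass. Thus points 2--4 above give points 2--4 of \cite{DF24}, including both bounds on $d_1$.

\item \emph{Size of the constants.} We have $1\le b_m\le b_{m+1}\le1/(1-a)$. The upper bound propagates through \eqref{const} because $1+a/(1-a)=1/(1-a)$. Monotonicity propagates because
\[
b_{m+1}-b_m=a_{m+1}+\sum_{i=1}^m a_i(b_{m+1-i}-b_{m-i}).
\]
This removes the factor $1+\max_ia_i$ from the bound given in \cite{DF24}.

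\item \emph{Optimality.} Take Example 1 of Subsection \ref{secex} and $f=x_1+\dots+x_n$. If $x\ge x'$ coordinatewise, with zero past, then $X^x-X^{x'}$ is nonrandom and nonnegative, and every step in the proof of \eqref{glip} is an equality. So no $c_{k,s}$ with $1\le s\le k$ can be lowered. It also follows that $d_k=b_{n-k}\varepsilon_k$, while $H_k=G_{\varepsilon_k}=1$ at $y=\pm1$. Hence the bounds on $d_1,\dots,d_n$ are attained.
\end{enumerate}
\end{rem}

\begin{rem}\label{remfalse}
For a random past, points 1--3 of \cite[Proposition 3.1]{DF24} are stated for the smaller filtration $\sigma(X_1,\dots,X_k)$.
\begin{enumerate}
\item \emph{In that form they fail, whatever the constants.} Take Example 2 of Subsection \ref{secex}, with $n=2$ and $f=x_2$. If $\theta>0$, then $\E[X_2\mid X_1]=X_1/\theta$. Its Lipschitz constant $1/\theta$ is arbitrarily large, whereas point 1 there asserts the bound $a_1(1)=1$. If $\theta=0$, the second increment is $X_2-\E[X_2\mid X_1]=\eta$, whereas $H_2=0$ and $G_{\varepsilon_2}(\varepsilon_2)=0$. This contradicts points 2 and 3. The argument of \cite{DF24} integrates the past against its unconditional law, but observing $X_1,\dots,X_k$ changes that law.

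\item \emph{They do hold if $F_t$ does not depend on $(x_s)_{s\le0}$ for $t\ge2$.} This covers the Markov chains with random start of \cite{DF15,DDF19}. Replace the past by a constant, $\varepsilon_1$ by $X_1$, and $F_1$ by $(x;y)\mapsto y$. The vector $(X_1,\dots,X_n)$ is unchanged. The deterministic case then applies, since our proof does not need the innovations to share a state space.
\end{enumerate}
\end{rem}

\section{Deviation inequalities for $S_n$}\label{secdev}

From now on the past is deterministic, except in Remark \ref{remrandom}. The inequalities of this section and the next are those of \cite{DF24}. They are deduced from Proposition \ref{main} by the standard arguments used in \cite{DF15,DF24}, except that the Cram\'er bound is treated as a special case of the Bernstein bound.

\subsection{Bernstein type bound}

\begin{prop}\label{bern}
Assume \eqref{noise}. Let $M>0$ and $V_1,\dots,V_n\ge0$, not all zero, satisfy
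\begin{equation}\label{bcond}
\E\big[G_{\varepsilon_k}(\varepsilon_k)^l\big]\le\frac{l!}{2}\,V_kM^{l-2},\qquad l\ge2,\ 1\le k\le n .
\end{equation}
Put $V=\sum_{k=1}^nb_{n-k}^2V_k$ and $\Delta=Mb_{n-1}$. For $0\le\lambda<1/\Delta$ and $z>0$,
\begin{gather*}
\E e^{\pm\lambda S_n}\le\exp\Big(\frac{\lambda^2V}{2(1-\lambda\Delta)}\Big),\\
\PP(\pm S_n\ge z)\le\exp\Big(\frac{-z^2}{V(1+\sqrt{1+2z\Delta/V})+z\Delta}\Big)
\le\exp\Big(\frac{-z^2}{2(V+z\Delta)}\Big).
\end{gather*}
\end{prop}

\begin{rem}\label{remrandom}
For a random past, suppose in addition that $\E[G_{X_s}(X_s)^l]\le\frac{l!}2V_0M^{l-2}$ for all $s\le0$ and $l\ge2$. Put
\[
w=\sum_{s\le0}c_{0,s}=\sum_{t=1}^nb_{n-t}\sum_{i\ge t}a_i\le\frac1{1-a}\sum_{i\ge1}\min(i,n)\,a_i .
\]
Point 2 of Proposition \ref{main} and Minkowski's inequality give $\E|d_0|^l\le w^l\,\frac{l!}2V_0M^{l-2}$. The proof of Proposition \ref{bern} therefore applies with one more factor, for $d_0$. Its conclusions hold with $V+w^2V_0$ in place of $V$ and with $\Delta=M\max(w,b_{n-1})$.
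\end{rem}

\subsection{Cram\'er type bound}

\begin{prop}\label{cram}
Assume \eqref{noise}, and let $t_0>0$ and $K_k$ satisfy $\E\exp(t_0G_{\varepsilon_k}(\varepsilon_k))\le K_k$ for $1\le k\le n$. Put
\[
K=\frac2{e^2}\sum_{k=1}^n\Big(\frac{b_{n-k}}{b_{n-1}}\Big)^2K_k .
\]
Then the conclusions of Proposition \ref{bern} hold with $\Delta=b_{n-1}/t_0$ and $V=2K\Delta^2$.
\end{prop}

\section{Moment inequalities for $S_n$}\label{secmom}

The von Bahr--Esseen and Marcinkiewicz--Zygmund bounds do not require \eqref{noise}.

\begin{prop}
Let $p\ge1$, and suppose that $h_k:=b_{n-k}\|H_k(\bX_{k-1},\varepsilon_k)\|_p$ is finite for $1\le k\le n$. Then
\begin{align*}
\|S_n\|_p^p&\le h_1^p+2^{2-p}\sum_{k=2}^nh_k^p&&\text{if }1\le p\le2,\\
\|S_n\|_p^2&\le h_1^2+(p-1)\sum_{k=2}^nh_k^2&&\text{if }p\ge2 .
\end{align*}
\end{prop}

\begin{proof}
With $\|d_k\|_p$ in place of $h_k$, both inequalities hold for every sum $d_1+\dots+d_n$ of real martingale differences in $L^p$. See \cite{P15} for the first and \cite[Theorem 2.1]{R09} for the second. Point 2 of Proposition \ref{main} gives $\|d_k\|_p\le h_k$.
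\end{proof}

\begin{rem}
The remaining inequalities in Sections 4 and 5 of \cite{DF24} (sub-Gaussian, semi-exponential, Fuk--Nagaev, McDiarmid, Rosenthal and weak moment bounds) use the contraction hypothesis only through Proposition \ref{main} and the properties of $(b_m)$ in Remark \ref{remconst}. Their derivation from known martingale inequalities is unchanged, and we do not repeat it.
\end{rem}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Point 1.} Put $u_t=\E\,d(X^x_t,X^{x'}_t)$, so that $u_s=d(x_s,x'_s)$ for $s\le k$. For $t>k$, the innovation $\varepsilon_t$ is independent of the pair of trajectories up to time $t-1$. Hence \eqref{contract} gives
\begin{equation}\label{rec}
u_t\le\sum_{s<t}a_{t-s}\,u_s,\qquad k<t\le n .
\end{equation}
In particular $u_{k+1},\dots,u_n$ are finite, because $a_{t-s}\le c_{k,s}$ for $s\le k<t\le n$. Multiply \eqref{rec} by $b_{n-t}$, sum over $t$, and read off the coefficient of each $u_s$ from \eqref{const}:
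\[
\sum_{t=k+1}^nb_{n-t}\,u_t\le\sum_{s\le k}\big(c_{k,s}-\one_{\{s\ge1\}}\big)u_s+\sum_{s=k+1}^n(b_{n-s}-1)\,u_s .
\]
The terms $b_{n-t}u_t$ cancel, which leaves
\[
\sum_{t=1}^nu_t\le\sum_{s\le k}c_{k,s}\,d(x_s,x'_s).
\]
By \eqref{lip}, the left side is at least $\E|f(X^x_1,\dots,X^x_n)-f(X^{x'}_1,\dots,X^{x'}_n)|$. So $g_k(x')$ is defined and \eqref{glip} holds.

\emph{Point 2.} Let $k\ge1$. By Fubini's theorem, $g_{k-1}(x)=\int g_k(x,F_k(x;y))\,P_{\varepsilon_k}(dy)$ whenever $g_{k-1}(x)$ is defined. Thus, almost surely, with $x=\bX_{k-1}$,
\[
d_k=\int\Big[g_k\big(x,F_k(x;\varepsilon_k)\big)-g_k\big(x,F_k(x;y)\big)\Big]P_{\varepsilon_k}(dy).
\]
The two histories in the bracket differ only at time $k$, and $c_{k,k}=b_{n-k}$. So \eqref{glip} gives $|d_k|\le b_{n-k}H_k(\bX_{k-1},\varepsilon_k)$. For $k=0$, apply \eqref{glip} in $d_0=\int[g_0(\bX_0)-g_0(x')]\,P_{\bX_0}(dx')$.

\emph{Point 3.} Integrate \eqref{noise} in $y'$.

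\emph{Point 4.} If $\bX_0$ is deterministic, then $g_0(\bX_0)$ is a constant and $P_{X_1}$ is the image of $P_{\varepsilon_1}$ under $F_1(\bX_0;\cdot)$. This gives the two equalities. Since $g_k(\bX_k)$ is almost surely defined, $g_k(\bX_0,\cdot)$ is defined at some point of $\mathcal X^k$, and then at every point by point 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bern}]
We have $\E[d_k\mid\F_{k-1}]=0$ and $b_{n-k}\le b_{n-1}$, and $\varepsilon_k$ is independent of $\F_{k-1}$. So point 3 of Proposition \ref{main} and \eqref{bcond} give
\[
\E[e^{\pm\lambda d_k}\mid\F_{k-1}]
\le1+\sum_{l\ge2}\frac{(\lambda b_{n-k})^l}{l!}\,\E\big[G_{\varepsilon_k}(\varepsilon_k)^l\big]
\le\exp\Big(\frac{\lambda^2b_{n-k}^2V_k}{2(1-\lambda\Delta)}\Big).
\]
Successive conditioning yields the bound on $\E e^{\pm\lambda S_n}$. Now put $r=\sqrt{1+2z\Delta/V}$ and apply Markov's inequality with $\lambda=(1-1/r)/\Delta$. For this choice,
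\[
\lambda z-\frac{\lambda^2V}{2(1-\lambda\Delta)}=\frac{V(r-1)^2}{2\Delta^2}=\frac{z^2}{V(1+r)+z\Delta},
\]
which gives the first tail bound. The second follows from $r\le1+z\Delta/V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cram}]
For $v\ge0$ and $l\ge2$ we have $v^le^{-v}/l!\le l^le^{-l}/l!\le2e^{-2}$, since the middle term decreases with $l$. Taking $v=t_0G_{\varepsilon_k}(\varepsilon_k)$ shows that \eqref{bcond} holds with $M=1/t_0$ and $V_k=4K_k/(et_0)^2$. These values give $\Delta=b_{n-1}/t_0$ and $V=2K\Delta^2$.
\end{proof}

\end{document}
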